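\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}

\title{Why are Lossy Energy Storage Models Convex in the State-of-Charge? A Two-Inequality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of scheduling an energy storage system that loses energy when it charges and discharges. Al Taha and Bitar showed that this problem, although nonconvex in the power variables, is convex in the state-of-charge variables whenever the cost is convex and nondecreasing in the charging power. In this paper, we give a simpler proof of their theorem. It consists of one identity and two inequalities, one for each hypothesis on the cost. It treats all time periods at once, and does not distinguish between charging and discharging periods. We also obtain a formula that turns the problem into a linear program when the cost is piecewise affine.
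\end{abstract}

\section{Introduction} \label{sec:introduction}

A storage system returns less energy than it absorbs. Its state-of-charge therefore depends nonlinearly on the power that it exchanges with the grid, and the average of two feasible power schedules can be infeasible. This makes the usual scheduling problem nonconvex, even when its cost is convex.

One response is to relax the model by allowing the system to charge and discharge simultaneously, and to ask when the relaxation is exact. Sufficient conditions appear in \cite{li2018extended,garifi2020convex,lin2023relaxing}. For linear costs, Liu \textit{et al.} \cite{liu2026necessary} give a necessary and sufficient condition in terms of an optimal solution of the relaxation. For quadratic tracking costs, where exactness can fail, Morales \cite{morales2026second} tightens the relaxation with second-order cone inequalities.

Another response is to change variables. Hashmi \textit{et al.} \cite{hashmi2019optimal} do so for the piecewise linear costs of net metering. Al Taha and Bitar \cite{altaha2025lossy} establish the general result. With the state-of-charge as the decision variable, the feasible set is a polytope, and every convex cost that is nondecreasing in the charging power remains convex \cite[Thm.~3]{altaha2025lossy}. The textbook composition rule \cite[Sec.~3.2.4]{boyd2004convex} does not apply here, because the cost need not be monotone in the discharging power.

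The only earlier proof of this theorem known to us is the original one, which is written out for a single time period. It splits into two cases according to the sign of a convex combination, and gives a different pair of inequalities for each. The second case involves a further split by sign. For longer horizons, the reader is asked to apply the same arguments coordinate-wise. This can be done, but it takes an additional step, since convexity in each variable does not imply joint convexity and the two cases can occur in different periods of the same schedule.

\subsection{Main contributions}

We prove \cite[Thm.~3]{altaha2025lossy} in full, for every horizon, from the definition of convexity. The proof needs no split by sign and no passage from one period to many. It rests on one observation: the power needed to follow the average of two energy profiles is \emph{exactly} the average of the powers that a suitable, more efficient storage system would need to follow them. Convexity of the cost is applied to this average, and monotonicity then restores the true efficiency.

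The change of variables and the statements of Thms.~\ref{thm:phi}--\ref{thm:main} are due to \cite{altaha2025lossy}, apart from our allowing the cost to be infinite. We verify the first two theorems briefly so that the paper is self-contained. Our contribution is the proof of the third, and the explicit formula \eqref{eq:formula} that comes with it.

\subsubsection*{Organization}
Section \ref{sec:formulation} describes the model. Section \ref{sec:reformulation} contains the change of variables, the proof of convexity, and two by-products. Section \ref{sec:conclusion} is a short summary.

\subsubsection*{Notation}
For a scalar or vector $v$, we write $v^+ := \max\{v,0\}$ and $v^- := \min\{v,0\}$, taken entry by entry. The symbols $\preceq$ and $\succeq$ stand for entrywise inequalities. A vector-valued function is called convex (concave) if all of its components are.

\section{Problem Formulation} \label{sec:formulation}

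We use the model of \cite{altaha2025lossy}. There are $T$ time periods, each of length $\Delta>0$. In period $t$, the storage system draws power $u_t\in\Rset$, which is positive when it charges and negative when it discharges. Starting from a given $x_0$, its state-of-charge obeys
\begin{align} \label{eq:dyn}
    x_{t+1} = \lambda x_t + \Delta \Big( \eta^c u_t^+ + \frac{1}{\eta^d} u_t^- \Big)
\end{align}
for $t=0,\dots,T-1$. The constants $\eta^c,\eta^d\in(0,1]$ are the charging and discharging efficiencies, and $\lambda\in(0,1]$ accounts for leakage. Let $\phi:\Rset^T\to\Rset^T$ send the \emph{power profile} $u=(u_0,\dots,u_{T-1})$ to the resulting \emph{energy profile} $x=(x_1,\dots,x_T)$.

Given a convex cost $c$, energy limits $\underline{x},\overline{x}\in\Rset^T$, and power limits $\underline{u},\overline{u}\succeq 0$, the scheduling problem is
\begin{align}
\nonumber \text{minimize} \quad & c(u) \\
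\label{eq:opt} \text{subject to} \quad & x=\phi(u), \\
\nonumber & \underline{x}\preceq x\preceq\overline{x}, \quad -\underline{u}\preceq u\preceq\overline{u}.
\end{align}
We denote by $\Xset$ the set of energy profiles $x$ that belong to a feasible pair $(x,u)$.

\section{Convex Reformulation} \label{sec:reformulation}

We first express the power profile in terms of the energy profile. Let $\eta:=\eta^c\eta^d$ be the round-trip efficiency, and let $\gamma:=1/\eta-1\ge0$. Define the affine map $a:\Rset^T\to\Rset^T$ by
\begin{align*}
    a_t(x) := \frac{\eta^d}{\Delta}\,(x_{t+1}-\lambda x_t), \quad t=0,\dots,T-1.
\end{align*}

\begin{thm} \label{thm:phi} \rm
The map $\phi$ is a concave bijection, with the convex inverse
\begin{align} \label{eq:inv}
    \phi^{-1}(x) = a(x)+\gamma\, a(x)^+ .
\end{align}
\end{thm}

\begin{proof}
Eq.~\eqref{eq:dyn} says that $a_t(x)=h(u_t)$, where $h(s):=\min\{s,\eta s\}$. The function $h$ is an increasing bijection of $\Rset$ with inverse $s\mapsto s+\gamma s^+$. This gives \eqref{eq:inv}, which is convex since $\gamma\ge0$. As $h$ is concave, each $x_{t+1}=\lambda x_t+(\Delta/\eta^d)h(u_t)$ is concave in $u$, by induction on $t$.
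\end{proof}

\begin{thm} \label{thm:xset} \rm
The set $\Xset$ is the polytope
\begin{align*}
    \Xset=\{x\in\Rset^T \mid \underline{x}\preceq x\preceq\overline{x},\ \, -\underline{u}\preceq a(x)\preceq\eta\,\overline{u}\}.
\end{align*}
\end{thm}

\begin{proof}
Apply the increasing bijection $h$ to the three terms of each constraint $-\underline{u}_t\le u_t\le\overline{u}_t$.
\end{proof}

Problem \eqref{eq:opt} is thus equivalent to
\begin{align} \label{eq:reform}
    \text{minimize} \ \ c(\phi^{-1}(x)) \quad \text{subject to} \ \ x\in\Xset .
\end{align}
The main theorem guarantees that this problem is convex under the following monotonicity condition. We allow the cost to take the value $+\infty$, as this has no effect on the proof.

\begin{defn} \label{def:mono} \rm
A function $c:\Rset^T\to\Rset\cup\{+\infty\}$ is \emph{coordinate-wise nondecreasing on} $[0,\infty)$ if raising a nonnegative entry of any $u\in\Rset^T$, with the other entries held fixed, never lowers $c(u)$.
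\end{defn}

\begin{thm} \label{thm:main} \rm
Let $c:\Rset^T\to\Rset\cup\{+\infty\}$ be a convex function that is coordinate-wise nondecreasing on $[0,\infty)$. Then $c\circ\phi^{-1}$ is convex on $\Rset^T$.
\end{thm}

\begin{proof}
Since $a$ is affine, it suffices by \eqref{eq:inv} to show that $v\mapsto c(v+\gamma v^+)$ is convex. Let $v,w\in\Rset^T$ and $\theta\in(0,1)$, and put
\begin{align*}
    z:=\theta v+(1-\theta)w, \qquad m:=\theta v^+ +(1-\theta)w^+ .
\end{align*}
Then $0\preceq z^+\preceq m$, so $\gamma z^+=Dm$ for a diagonal matrix $D$ with entries in $[0,\gamma]$ (take $D_{tt}=\gamma z_t^+/m_t$, with $0/0:=0$). Therefore,
\begin{align*}
    c(z+\gamma z^+) &= c\big(\theta(v+Dv^+)+(1-\theta)(w+Dw^+)\big) \\
    &\le \theta\, c(v+Dv^+)+(1-\theta)\, c(w+Dw^+) \\
    &\le \theta\, c(v+\gamma v^+)+(1-\theta)\, c(w+\gamma w^+).
\end{align*}
The first inequality is the convexity of $c$. The second is Definition~\ref{def:mono}, applied to one entry at a time: replacing $D$ by $\gamma$ changes only positive entries of $v+Dv^+$ and $w+Dw^+$, and can only raise them.
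\end{proof}

The matrix $D$ describes the more efficient system mentioned in Section \ref{sec:introduction}. If $v=a(x)$, then $v+Dv^+$ is what \eqref{eq:inv} returns when the round-trip efficiency in period $t$ is changed from $\eta$ to $1/(1+D_{tt})\in[\eta,1]$, with $a$ unchanged. Because the first line of the chain is an equality, the signs of the entries of $z$ never need to be examined.

The ingredients have precedents. The removal of the affine map follows \cite{altaha2025lossy}, and the comparison used in the last inequality appears there for $T=1$ and $D=0$. The choice of $D$ is a proportional form of the Riesz decomposition property \cite[Ch.~8]{aliprantis2006infinite}, by which a nonnegative vector lying below a sum of two nonnegative vectors splits into nonnegative parts lying below each. Splitting a point exactly before applying convexity is also a known device in the study of optimal value functions \cite{fiacco1986convexity}. The proof above invokes none of these results.

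\subsection{Discussion}

We record two by-products, neither of which is needed for Thm.~\ref{thm:main}.

First, the cost only has to be monotone within the power limits. Suppose that $c$ is convex, and satisfies Definition~\ref{def:mono} whenever both profiles being compared lie in the box $[-\underline{u},\overline{u}]$. Redefine $c$ to be $+\infty$ outside the box. The new cost is convex, and it satisfies Definition~\ref{def:mono} everywhere, because lowering a positive entry toward zero never takes a profile out of the box. By Thm.~\ref{thm:main}, problem \eqref{eq:reform} is convex.

Second, the objective of \eqref{eq:reform} can be written in a form that a solver recognizes as convex. Suppose that $c$ satisfies Definition~\ref{def:mono} and that $c(u)=\sup_k\{p_k^\top u+q_k\}$ for some family of $p_k\in\Rset^T$ and $q_k\in\Rset$. (Every real-valued convex function on $\Rset^T$ is such a supremum \cite[Sec.~3.2.3]{boyd2004convex}.) The last step of the proof shows that
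\begin{align*}
    c(v+\gamma v^+)=\max_D\ c(v+Dv^+),
\end{align*}
where $D$ ranges over the diagonal matrices with entries in $[0,\gamma]$. We exchange this maximum with the supremum over $k$, as is customary for box uncertainty in robust optimization \cite{bental2009robust}. Since $\max_D p_k^\top Dv^+=\gamma(p_k^+)^\top v^+$, we obtain
\begin{align} \label{eq:formula}
    c(\phi^{-1}(x))=\sup_k\big\{p_k^\top a(x)+\gamma\,(p_k^+)^\top a(x)^+ +q_k\big\}.
\end{align}
Each function inside the supremum is convex, as $a(x)^+$ enters with nonnegative coefficients. For the same reason, $a(x)^+$ can be replaced in the minimization by a variable $s$ with $s\succeq a(x)$ and $s\succeq0$. For a finite family, problem \eqref{eq:opt} is therefore equivalent to the linear program
\begin{align*}
\text{minimize} \quad & \tau \\
\text{subject to} \quad & p_k^\top a(x)+\gamma\,(p_k^+)^\top s+q_k\le\tau \ \text{ for all } k, \\
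& s\succeq a(x), \quad s\succeq 0, \quad x\in\Xset
\end{align*}
in the variables $(x,s,\tau)$.

\section{Conclusion} \label{sec:conclusion}

We have given a direct proof of the convexity theorem of Al Taha and Bitar for lossy energy storage. Once the losses are rescaled period by period, the theorem follows for every horizon from one use of convexity and one use of monotonicity.

\end{document}
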